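# Sparsity-Inducing Norms for Arbitrary Families of Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear supervised learning regularized by a norm. We ask which families of nonzero patterns a norm can impose on the solutions, at what computational cost, and how many observations are needed to select the right pattern. The general constructions available so far require the family to be closed under intersection or under union. We show that no closure property is needed: a family is exactly the set of patterns of some norm if and only if it contains the empty set and the full set. The construction is explicit, and gives a second-order cone program of polynomial size whenever a circuit of polynomial size recognizes the family. For Gaussian designs and a family with $N$ patterns of size at most $s$, one such norm selects the true pattern from $(2+o(1))\log(s!\,N)$ observations. Every norm needs $(2-o(1))\log N-O(s)$ observations, and the factor $s!$ is necessary for unstructured sparsity. On convex shapes in a grid, overlapping group norms miss our bound by an unbounded factor, whatever their groups and weights.

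## 1. Introduction

Regularizing by a norm turns variable selection into a convex problem. With the $\ell_1$-norm, any subset of the variables may be selected, although in many applications most subsets make no sense. A region of an image may have to be convex, and a set of genes may have to be connected in a network. A regression model may have to obey logical rules, such as including a main effect along with each interaction.

Jenatton, Audibert and Bach (2011) proposed to start from the family of allowed nonzero patterns and to derive a norm from it. They solved this problem for intersection-closed families, using sums of Euclidean norms over overlapping groups. They proved selection consistency with a scaling similar to that of the Lasso, and left broader families open. The latent group Lasso of Jacob et al. (2009) handles union-closed families.

Later work built norms from submodular functions (Bach, 2010), from convex cones (Micchelli et al., 2013) and from general set functions (Obozinski and Bach, 2012). The last paper shows that the convex relaxation of a combinatorial penalty can lose its structure entirely. Wang et al. (2021) formalize arbitrary selection rules, observe that existing penalties cannot respect all of them, and turn to mixed-integer programming.

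A second question is how much data the prior saves. If there are $N$ allowed patterns of size at most $s$, nonconvex methods estimate the coefficients from $O(s+\log N)$ observations (Baraniuk et al., 2010; Huang et al., 2011). Convex regularizers have been studied from the same point of view (Rao et al., 2011; Traonmilin et al., 2021). These results control the estimation error, and do not locate the zeros of a solution computed from noisy data. For exact selection, the benchmark is the threshold $2s\log(p-s)$ of the Lasso with $p$ variables (Wainwright, 2009).

In this paper, we address both questions for all families. Section 3 shows that every family containing the empty set and the full set is induced by a norm, and that no other family is. Section 4 shows that the norm can be made tractable as soon as allowed patterns can be recognized efficiently. In Section 5, we extend the threshold of the Lasso to arbitrary families, prove lower bounds valid for all norms, and show that no choice of weights lets overlapping groups match our upper bound. All proofs are in the appendices.

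**Notation.** Let $p\ge2$ and $[p]=\{1,\dots,p\}$. The *pattern* of $w\in\mathbb R^p$ is $\operatorname{supp}(w)=\{j:w_j\ne0\}$. Its *range* $\operatorname{rg}(w)$ is the ratio of the largest to the smallest nonzero $|w_j|$, with $\operatorname{rg}(0)=1$. We write $\mathbf 1_J$ for the indicator vector of $J$, $e_j$ for the basis vectors, and $\circ$ for the elementwise product. Squares of vectors and inequalities between vectors are elementwise. We identify $\mathbb R^J$ with the vectors vanishing outside $J$, and denote by $\Omega_J$ the restriction of a norm $\Omega$ to $\mathbb R^J$. The unit ball of the dual norm is $\mathcal K$, so that $\partial\Omega(w)=\{u\in\mathcal K:u^\top w=\Omega(w)\}$. The columns of a matrix $X$ are $X_j$, and $X_J$ collects those indexed by $J$.

## 2. Regularized Risk Minimization

We observe a design $X\in\mathbb R^{n\times p}$ and responses $y\in\mathbb R^n$. The empirical risk is $L(w)=\frac1n\sum_i\ell(y_i,(Xw)_i)$, where the loss $\ell\ge0$ is convex and differentiable in its second argument. The square loss gives $L(w)=\frac1{2n}\|y-Xw\|_2^2$. For a norm $\Omega$ and $\mu>0$, we study
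$$\min_{w\in\mathbb R^p}\ L(w)+\mu\,\Omega(w).\tag{1}$$

**Definition 1.** A norm *induces* a family $\mathcal P$ of subsets of $[p]$ if the following holds for the square loss, every $X$ of rank $p$ and every $\mu>0$. The set of $y$ for which the solution of (1) has pattern $J$ has positive Lebesgue measure if and only if $J\in\mathcal P$.

We call $\mathcal P$ *admissible* if it contains $\varnothing$ and $[p]$. Our norms use the classical variational form with one scale $\eta_j$ per variable (see, e.g., Micchelli et al., 2013):
$$\Omega(w)=\frac12\min_{\eta\ge0}\Big\{\sum_{j=1}^p\frac{w_j^2}{\eta_j}+\Gamma(\eta)\Big\},\qquad \Gamma(\eta)=\max_{a\in A}a^\top\eta+\Psi(\eta),\tag{2}$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Here $A\subset[1,\infty)^p$ is a nonempty polytope, and we put
$$B=\Big(1+\max_{a\in A}\|a\|_\infty\Big)^{1/2}.$$
The set $A$ will govern the sample size. When it is a single point and $\Psi=0$, (2) is a weighted $\ell_1$-norm. The function $\Psi$ governs the patterns.

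**Definition 2.** Let $\mathcal P$ be admissible and $D\ge1$. A *$D$-barrier* for $\mathcal P$ is a lower semicontinuous, convex, positively homogeneous function $\Psi$ on $\mathbb R^p_+$, with $0\le\Psi(\eta)\le\|\eta\|_1$, such that:

- **(B1)** If $\operatorname{supp}(\eta)\notin\mathcal P$, the derivative of $\Psi$ at $\eta$ in some direction $e_j$ is $-\infty$.
- **(B2)** If $\operatorname{supp}(\eta)\in\mathcal P$ and $\operatorname{rg}(\eta)\le D$, then $\Psi(\eta+h)\ge\Psi(\eta)$ for all $h\ge0$.

The barrier is *uniform* if, in addition, $\Psi(\eta)\ge\Psi(\eta\circ\mathbf 1_J)$ for all $\eta\ge0$ and $J\in\mathcal P$.

With any barrier, (2) is a norm (Lemma 11). Constraining $\eta$ to a convex cone would not serve our purpose, since the supports of the elements of such a cone are closed under union. A barrier leaves every $\eta$ feasible, and only prevents a forbidden support from being optimal.

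## 3. Barriers and Sparsity Patterns

We first show that a barrier controls the patterns. We then build a barrier for every admissible family.

### 3.1 Stable Patterns Generated by a Barrier

**Theorem 3.** Let $\Omega$ be defined by (2), with a $D$-barrier for $\mathcal P$.

(a) If $X$ has a density conditionally on $y$, then almost surely every solution of (1) has its pattern in $\mathcal P$.

(b) Consider the square loss and a fixed design in which any $k$ columns are linearly independent. For almost every $y$, every solution with fewer than $k$ nonzero coefficients has its pattern in $\mathcal P$.

(c) If $D\ge12B$, then $\Omega$ induces $\mathcal P$.

Part (b) is the counterpart of the stability theorem of Jenatton et al. (2011). Part (a) puts no restriction on $n$, $p$ or the size of the solution, and it also covers classification.

### 3.2 From Patterns to Barriers

Sort $\eta\in\mathbb R^p_+$ as $\eta_{(1)}\ge\dots\ge\eta_{(p)}$, and let $I_k$ be the set of indices of the $k$ largest entries. Let $H_k=\sum_{i\le k}\eta_{(i)}$ and $T_k=\sum_{i>k}\eta_{(i)}$. For $0<\alpha\le1/2$, define
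$$\Psi=\frac1{2p}\sum_{k=1}^{p-1}\Psi_k,\qquad
\Psi_k(\eta)=H_k+\alpha H_{k-1}+\alpha\,1_{\{I_k\notin\mathcal P\}}\Big(\sqrt{T_{k-1}}-\sqrt{(D+1)T_k}\Big)_+^2 .\tag{3}$$
The last term vanishes when $\eta_{(k)}=\eta_{(k+1)}$, so ties may be broken arbitrarily.

**Proposition 4.** For every admissible $\mathcal P$ and every $D\ge1$, the function (3) is a $D$-barrier for $\mathcal P$.

The main point is that (3) is convex, whatever $\mathcal P$ is. Like a Lovász extension (see Bach, 2010), it only looks at the level sets of $\eta$. The terms $H_k$ play a role similar to that of the concave function of the cardinality which makes an arbitrary set function submodular (Narasimhan and Bilmes, 2005). We obtain the following characterization.

**Theorem 5.** A family of subsets of $[p]$ is induced by some norm if and only if it contains $\varnothing$ and $[p]$.

### 3.3 From Rules to Barriers

For disjoint nonempty sets $P$ and $Q$, the *rule* $P\Rightarrow Q$ requires that a pattern containing $P$ intersect $Q$. Any list of rules defines an admissible family. Conversely, an admissible family is defined by the rules $I\Rightarrow I^c$, $I\notin\mathcal P$.

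When $\mathcal P$ is intersection-closed, $\operatorname{Hull}(I)$ denotes its smallest member containing $I$. Such a family is also defined by the rules $I\Rightarrow\{j\}$, $j\in\operatorname{Hull}(I)\setminus I$.

**Proposition 6.** Let $\mathcal P$ be defined by rules $P_r\Rightarrow Q_r$, with each variable in at most $m\ge1$ of the sets $P_r$. Put $b_r=\min_{j\in P_r}\eta_j$ and $c_r=\sum_{j\in Q_r}\eta_j$. Then
$$\Psi(\eta)=\|\eta\|_1-\frac1m\sum_r\min\big\{b_r,\sqrt{D\,b_rc_r}\big\}\tag{4}$$
is a $D$-barrier for $\mathcal P$. It is uniform if every $Q_r$ is a singleton.

**The role of intersections.** Sparsity-inducing norms are usually analyzed through inequalities such as $\Omega(w)\ge\Omega(w\circ\mathbf 1_J)+\|w_{J^c}\|_1$ for all $w$ (cf. van de Geer, 2014). Applying this inequality twice shows that the sets $J$ satisfying it are closed under intersection. Our norms avoid this restriction because they only need the inequality when $w\circ\mathbf 1_J$ has pattern $J$ and bounded range.

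### 3.4 Examples

**Connected sets.** The connected vertex sets of a connected graph, together with $\varnothing$, form an admissible family. In general it is closed under neither union nor intersection. Theorem 3(a) gives a convex estimator whose pattern is almost surely connected.

**Mixed rules.** Contiguity on a sequence is expressed by the rules $\{i,k\}\Rightarrow\{i+1\}$ for $k\ge i+2$. Weak heredity for the interaction $v$ of variables $i$ and $j$ is the rule $\{v\}\Rightarrow\{i,j\}$. The first family is intersection-closed and the second is union-closed. The barrier (4) imposes both at once.

**Cardinality.** There is a norm whose solutions have either at most $k$ nonzero coefficients or no zero at all. By Theorem 5, the second possibility cannot be removed.

In all these examples, the coefficients that complete a forbidden pattern into an allowed one may be small. Whether the prior also saves observations is a separate question, treated in Section 5.

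## 4. Optimization

With the norm (2), problem (1) is jointly convex in $(w,\eta)$. The patterns never need to be listed. Below, a *cone representation* of $\Omega$ is a system of linear and three-dimensional second-order cone constraints that projects onto the epigraph of $\Omega$. Its size is its number of variables and constraints.

**Theorem 7.** Let $A$ be a single point.

(a) The barrier (3) is evaluated with one sort, $O(p)$ further operations and $p-1$ tests of membership in $\mathcal P$.

(b) Suppose that membership in $\mathcal P$ is decided by a Boolean circuit with $S$ gates (NOT, and binary AND and OR). With the barrier (3) and $\alpha=4^{-S}/2$, the norm has a cone representation of size $O(p(p+S))$.

(c) With the barrier (4), the norm has a cone representation of size $O\big(p+\sum_r(|P_r|+|Q_r|)\big)$.

In other words, it suffices to be able to *recognize* an allowed pattern. Model-based methods (Baraniuk et al., 2010) instead rely on *optimizing* over the patterns. The constant $\alpha$ in (b) is small, but has only $O(S)$ bits. In (a), one may take $\alpha=1/2$.

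## 5. Pattern Consistency

We now consider the square loss and the model $y=X\mathbf w+\sigma\xi$. Here $\sigma>0$, and the entries of $X$ and $\xi$ are independent standard Gaussian variables. We fix $1\le s\le p$ and write
$$\mathcal P_s=\{J\in\mathcal P:|J|\le s\},\qquad N=|\mathcal P_s|.$$

### 5.1 Sufficient Sample Size

**Theorem 8.** For every $\epsilon\in(0,1)$, there are constants $c,C>0$ with the following property. For every admissible $\mathcal P$, every $s$ and every $\Delta\ge1$, there is a norm of the form (2) that induces $\mathcal P$ and selects as follows. Suppose that
$$n\ge(2+\epsilon)\log(s!\,N)+C,\qquad \mu=c\,\sigma/\sqrt n .\tag{5}$$
Let $\mathbf w\neq0$ have pattern $J\in\mathcal P_s$, range at most $\Delta$, and nonzero coefficients of magnitude at least $C\sigma\sqrt{\log p/n}$. Then, with probability at least $1-\epsilon$, problem (1) has a unique solution, and its pattern is $J$. Moreover:

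(i) If $\mathcal P$ is intersection-closed, no bound on the range is needed, and $J$ may be the hull of the pattern of $\mathbf w$.

(ii) If the bound on $n$ is replaced by $n\ge(2+\epsilon)s\log p+Cs$, then $A$ may be a single point and $\Psi$ any $D$-barrier with $D\ge C\Delta\sqrt{\log p}$.

By (ii), the tractable norms of Section 4 impose any admissible family at the sample size of the Lasso. The bound (5) goes further: it depends on the number of allowed patterns, and not on $p$. The polytope $A$ that achieves it comes from a finite but exhaustive procedure, and we make no claim that it can be computed efficiently.

### 5.2 Necessary Sample Size

The following lower bounds hold for every norm, and for arbitrarily strong signals. Fix any $\sigma,\mu>0$. For $x\neq0$, let $\beta(x)$ be the upper limit, as $M\to\infty$, of the probability that some solution of (1) has pattern $\operatorname{supp}(x)$ when $\mathbf w=Mx$.

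**Theorem 9.** Let $\Omega$ be any norm and let $n\ge s$.

(a) For every $\epsilon\in(0,1)$, there is $C$, depending only on $\epsilon$, such that the following holds for every $\mathcal P$. If $n\le(2-\epsilon)\log N-Cs$, then $\beta(x)\le\epsilon$ for some $x$ with pattern in $\mathcal P_s$ and range at most $C\sqrt s$.

(b) If $s<p$, some $x\in\{-1,0,1\}^p$ with $s$ nonzero entries satisfies
$$\beta(x)\le\mathbb P\big(s\|g\|_\infty^2\le\chi_n^2\big),$$
where $g$ is standard Gaussian in $\mathbb R^{p-s}$ and $\chi_n^2$ is an independent chi-square variable with $n$ degrees of freedom. This probability tends to zero if $p-s\to\infty$ and $n\le(2-\epsilon)s\log(p-s)$.

Thus, for *every* sequence of families with $s\log(2s)=o(\log N)$, selection by norms has the sharp threshold $2\log N$.

**Comparison with the Lasso.** If all patterns are allowed and $s\le p/2$, then $s!\,N\le(ep)^s$, and part (b) matches (5). Hence neither the constant 2 nor the factor $s!$ can be removed from Theorem 8, and no norm improves on the threshold of Wainwright (2009). For $p=2s$, every norm needs of order $s\log s$ observations, although $\log N=O(s)$.

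### 5.3 Comparison with Overlapping Groups

Consider a $\sqrt p\times\sqrt p$ grid, and call a set *convex* if it contains every grid point of its convex hull. This is the intersection-closed family that Jenatton et al. (2011) obtain from half-planes of all orientations.

**Theorem 10.** Let $\mathcal P$ be the family of convex sets, and let $s\le p^{1/4}$.

(a) We have $\log(s!\,N)=O(\log p+s\log s)$.

(b) Let $\Omega(w)=\sum_i\|d^i\circ w\|_{q_i}$ be a norm, with any finite number of terms, any weight vectors $d^i$ and any exponents $q_i\in[1,\infty]$. If $n\ge s$, there is a convex set $J$ of size $s$ with
$$\beta(\mathbf 1_J)\le C\sqrt{\frac{n}{s\log p}},$$
where $C$ is an absolute constant.

On this family, overlapping group norms therefore need of order $s\log p$ observations, as the Lasso does. The norm of Theorem 8 needs $O(\log p+s\log s)$. The ratio is unbounded as soon as $s\to\infty$ and $s=p^{o(1)}$.

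## 6. Conclusion

Convexity puts only two constraints on a family of patterns: it must contain the empty set and the full set. Any efficiently recognizable such family can be imposed by a cone program of polynomial size. For Gaussian designs, the best sample size for selection by a norm lies, to first order, between $2\log N-O(s)$ and $2\log(s!\,N)$.

Three questions remain open. The first is to locate the threshold within this interval for a given family when $s\log s$ is not negligible. The second is to determine for which families (5) can be reached by a tractable norm. The third is to extend Section 5 to correlated designs.

## Appendix A. Proof of Theorem 3

We use the lemmas of Appendix G. Let $\hat w$ be a solution with pattern $I\notin\mathcal P$. Then $\hat w\ne0$, and $-\nabla L(\hat w)/\mu\in\partial\Omega(\hat w)$. By Lemma 11(c), some $j\notin I$ satisfies $\nabla_jL(\hat w)=0$. Parts (a) and (b) now follow from Lemma 13.

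For (c), let $X$ have rank $p$. Part (b) with $k=p$ shows that the patterns outside $\mathcal P$ have measure zero. The empty pattern occurs for all small $y$.

Let $J\in\mathcal P$ be nonempty, and put $z=X^\top y/n$ and $Q=X^\top X/n$. The solution $\tilde w$ of (1) restricted to $\mathbb R^J$ is characterized by
$$u_J:=(z_J-Q_{JJ}\tilde w)/\mu\in\partial\Omega_J(\tilde w).$$
It is a continuous function of $z_J$, by strong convexity, and it takes every value in $\mathbb R^J$. Hence the conditions
$$\operatorname{supp}(\tilde w)=J,\qquad\operatorname{rg}(\tilde w)<3,\qquad\|z_{J^c}-Q_{J^cJ}\tilde w\|_\infty<\mu$$
define a nonempty open set of vectors $z$, and therefore of vectors $y$. On this set, Lemma 12 with $a'=a\ge\mathbf 1$ gives $-\nabla L(\tilde w)/\mu\in\partial\Omega(\tilde w)$. So $\tilde w$ is the solution of (1). ∎

## Appendix B. Proofs of Proposition 4, Theorem 5 and Proposition 6

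### B.1 Proof of Proposition 4

Let $\varphi\ge0$ be a function on $[0,1]^p$, and $K>0$ a constant with $2\alpha K\le1$, such that
$$\varphi(\mathbf 1_I)\ge1\quad(I\notin\mathcal P),\qquad\varphi(z)\le K\|z-\mathbf 1_J\|_1\quad(J\in\mathcal P,\ z\in[0,1]^p).\tag{6}$$
One may always take $\varphi(z)=\min_{J\in\mathcal P}\|z-\mathbf 1_J\|_1$ and $K=1$. We claim that
$$\Psi_k(\eta)=\sup_{z,t}\Big\{\alpha\|\eta\|_1+z^\top\eta-\alpha tT_{k-1}-\alpha(D+1)\Big(\frac1t-1\Big)T_k\Big\},\tag{7}$$
where $z\in[0,1]^p$, $\sum_jz_j=k$, $0<t\le1$ and $\varphi(z)\ge1-t$.

Since $\|\eta\|_1=H_{k-1}+T_{k-1}$, the expression in braces equals $H_k+\alpha H_{k-1}+E(z,t)$, with
$$E(z,t)=-(H_k-z^\top\eta)+\alpha(1-t)\Big(T_{k-1}-\frac{(D+1)T_k}t\Big).$$
Put $\lambda=\sum_{j\in I_k}(1-z_j)=\frac12\|z-\mathbf 1_{I_k}\|_1$ and $d=\eta_{(k)}-\eta_{(k+1)}$. Then
$$H_k-z^\top\eta\ge\lambda d,\qquad T_{k-1}-\frac{(D+1)T_k}t\le\eta_{(k)}-T_k\le d.$$

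- If $I_k\in\mathcal P$, then $1-t\le2K\lambda$, so $E\le-\lambda d+2\alpha K\lambda d\le0$. The value $0$ is reached at $(\mathbf 1_{I_k},1)$.
- If $I_k\notin\mathcal P$, then $z=\mathbf 1_{I_k}$ is feasible and optimal for every $t$. Moreover, $\sup_{0<t\le1}(1-t)(a-b/t)=(\sqrt a-\sqrt b)_+^2$ for all $a,b\ge0$.

This proves (7). Each $T_k$ is a minimum of linear functions, hence concave. By (7), $\Psi_k$ is therefore convex, lower semicontinuous and positively homogeneous. By (3), $0\le\Psi_k\le2\|\eta\|_1$, so $0\le\Psi\le\|\eta\|_1$.

*Property (B1).* Let $I=\operatorname{supp}(\eta)\notin\mathcal P$. Then $k=|I|$ lies between $1$ and $p-1$. Take $j\notin I$ and $0<\tau<\eta_{(k)}$. Adding $\tau e_j$ changes none of $I_k$, $H_k$ and $H_{k-1}$, so
$$\Psi_k(\eta+\tau e_j)-\Psi_k(\eta)=-2\alpha\sqrt{(D+1)\eta_{(k)}\tau}+O(\tau).$$
By subadditivity, every other $\Psi_l$ increases by at most $2\tau$.

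*Property (B2).* Let $\Psi^0$ be the function (3) without its last terms. It is nondecreasing, and $\Psi\ge\Psi^0$. Let $\eta$ have support $J\in\mathcal P$ and range at most $D$. The last term of $\Psi_k(\eta)$ vanishes for every $k$:

- for $k<|J|$, because $T_{k-1}=\eta_{(k)}+T_k\le(D+1)T_k$;
- for $k=|J|$, because $I_k=J$;
- for $k>|J|$, because $T_{k-1}=0$.

Hence $\Psi(\eta+h)\ge\Psi^0(\eta+h)\ge\Psi^0(\eta)=\Psi(\eta)$. ∎

### B.2 Proof of Theorem 5

Sufficiency follows from Proposition 4 and Theorem 3(c).

For necessity, take the identity design. The solution is zero for all small $y$, so $\varnothing\in\mathcal P$. The map from $y$ to the solution is a proximal map of a norm, hence Lipschitz and onto $\mathbb R^p$. A Lipschitz map of $\mathbb R^p$ sends null sets to null sets. So the preimage of the vectors with no zero entry is not null, and $[p]\in\mathcal P$. ∎

### B.3 Proof of Proposition 6

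Let $\psi_r=\min\{b_r,\sqrt{Db_rc_r}\}$. It is a concave nondecreasing function of $(b_r,c_r)$, hence of $\eta$. It is also continuous and positively homogeneous. Since $0\le\psi_r\le\sum_{j\in P_r}\eta_j$, we have $0\le\Psi\le\|\eta\|_1$.

If $\operatorname{supp}(\eta)$ violates rule $r$, then $b_r>0=c_r$. Adding $\tau e_j$ with $j\in Q_r$ increases $\psi_r$ by $\sqrt{Db_r\tau}$ for small $\tau$, and decreases no other term. This gives (B1).

If $\operatorname{supp}(\eta)\in\mathcal P$ and $\operatorname{rg}(\eta)\le D$, then $b_r\le Dc_r$, so $\psi_r(\eta)=b_r(\eta)$ for all $r$. Therefore
$$\psi_r(\eta+h)\le b_r(\eta+h)\le\psi_r(\eta)+\sum_{j\in P_r}h_j.$$
Summing over $r$ gives (B2).

Finally, suppose that every $Q_r$ is a singleton, and let $J\in\mathcal P$. If $P_r\subseteq J$, then $Q_r\subseteq J$ and $\psi_r(\eta)=\psi_r(\eta\circ\mathbf 1_J)$. Otherwise, $\psi_r(\eta\circ\mathbf 1_J)=0$ and $\psi_r(\eta)\le\sum_{j\in P_r\setminus J}\eta_j$. Summing over $r$ shows that $\Psi$ is uniform. ∎

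## Appendix C. Proof of Theorem 7

Part (a) can be read from (3). Each term $w_j^2/\eta_j$ needs one cone constraint, so for (b) and (c) it suffices to represent $\Psi$.

For (c), replace $\psi_r$ by a variable $t_r$, and introduce a variable $b_r$. The constraints are $b_r\le\eta_j$ for $j\in P_r$, $0\le t_r\le b_r$, and $t_r^2\le Db_r\sum_{j\in Q_r}\eta_j$.

For (b), De Morgan's laws give a circuit for *non*-membership with at most $2S$ AND and OR gates, and with negations only on the inputs. Replace each input by $z_j$ or $1-z_j$, each AND by a minimum, and each OR by a sum. (Linear relaxations of circuits that are exact on Boolean inputs are classical; see Avis et al., 2019.)

The resulting function $\varphi$ is nonnegative on the cube and $4^S$-Lipschitz for the $\ell_1$-norm. It takes integer values at the vertices, and vanishes exactly at those of $\mathcal P$. So (6) holds with $K=4^S$, and (7) applies. The constraint $\varphi(z)\ge1-t$ is expressed with one variable and at most two linear inequalities per gate.

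For $b\ge0$, we have
$$-bT_k(\eta)=\max\Big\{\eta^\top(z'-b\mathbf 1):\ 0\le z'\le b\mathbf 1,\ \sum_jz'_j=kb\Big\}.$$
Apply this identity to both tail sums in (7). Also replace $1/t-1$ by a variable $b\ge0$ with $(b+1)t\ge1$, which does not change the supremum because $T_k\ge0$. Then $\Psi_k(\eta)$ is the value of a maximization problem with $O(p+S)$ variables and linear constraints, and one cone constraint. Its objective is linear, with coefficients that are linear in $\eta$.

This value is finite for $\eta\ge0$, and the cone constraint is strict at a feasible point with $t=b=1$. Hence the dual problem has the same value and attains it (Rockafellar, 1970, Theorem 28.2). The dual is a minimization problem of size $O(p+S)$ in which $\eta$ enters the constraints linearly. It thus represents the epigraph of $\Psi_k$ on $\mathbb R^p_+$. It remains to sum over $k$. ∎

## Appendix D. Proof of Theorem 8

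Let $\delta=\epsilon/4$, and let $\theta\in(0,1/4]$ be a constant chosen at the end. For $J\in\mathcal P_s$ and $a\in A$, define the compact convex set
$$F_J(a)=\{v\in\mathbb R^{J^c}:\ v^2\le a'_{J^c}\text{ for some }a'\in A\text{ with }a'_J=a_J\}.$$
With $g$ standard Gaussian in $\mathbb R^{J^c}$, we look for $A$ and $R$ such that
$$\mathbb P\big(g\in F_J(a)\big)\ge1-\delta\quad\text{and}\quad s+\sum_{j\in J}a_j\le R^2\qquad\text{for all }J\in\mathcal P_s,\ a\in A.\tag{8}$$
We use repeatedly the bound $\mathbb P(|g_j|\ge t)\le e^{-t^2/2}$.

### D.1 Condition (8) implies selection

Take a $D$-barrier with $D\ge12B\Delta$. For statement (i), take it uniform, which Proposition 6 allows. The norm induces $\mathcal P$ by Theorem 3(c). Put
$$\mu=\frac{2\sigma}{\theta\sqrt n},\qquad\rho=2\mu\big(B+\sqrt{2\log(s/\delta)}\big),$$
and assume
$$R<(1-\theta)^2\sqrt n,\qquad\sqrt s+\sqrt{2\log(1/\delta)}\le\theta\sqrt n,\qquad\min_{\mathbf w_j\ne0}|\mathbf w_j|\ge2\rho.\tag{9}$$
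We follow the primal-dual witness method of Wainwright (2009).

By standard Gaussian bounds (Davidson and Szarek, 2001), the smallest singular value of $X_J$ is at least $\sqrt n-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$. The bound $\|\xi\|_2\le\sqrt n+t$ holds with the same guarantee. So, outside an event of probability $2\delta$, this singular value is at least $(1-\theta)\sqrt n$, and $\|\xi\|_2\le2\sqrt n$.

*The residual.* Let $\tilde w$ solve (1) restricted to $\mathbb R^J$, and let $r=y-X\tilde w$. Then $u_J=X_J^\top r/(n\mu)$ belongs to $\partial\Omega_J(\tilde w)$. Lemma 11(a) and (8) give $\|u_J\|_2\le R$. Decomposing $r$ along the span of $X_J$ and its orthogonal complement, we get
$$\|r\|_2\le\sigma\|\xi\|_2+\frac{n\mu R}{(1-\theta)\sqrt n}<\theta n\mu+(1-\theta)n\mu=n\mu.\tag{10}$$

*No variable is missed.* For $j\in J$, let $\phi(t)$ be the minimum of the objective over the vectors $w\in\mathbb R^J$ with $w_j=\mathbf w_j+t$. Let $w^{(j)}$ be the minimizer for $t=0$, and $r^{(j)}$ its residual. The argument leading to (10), applied to $X_{J\setminus\{j\}}$, gives $\|r^{(j)}\|_2<n\mu$.

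The vector $r^{(j)}$ depends only on $X_{J\setminus\{j\}}$ and $\xi$, so it is independent of $X_j$. Outside a further event of probability $\delta$, we thus have $|X_j^\top r^{(j)}|\le n\mu\sqrt{2\log(s/\delta)}$ for all $j\in J$. Evaluating the objective at $w^{(j)}+te_j$ and using $\Omega(e_j)\le B$ gives
$$\phi(t)\le\phi(0)+\frac\rho2|t|+O(t^2).$$
Hence the subgradients of $\phi$ at $0$ have magnitude at most $\rho/2$. Since $\phi$ is strongly convex with modulus $(1-\theta)^2\ge1/2$, we obtain $|\tilde w_j-\mathbf w_j|\le\rho$.

If $\mathbf w$ has pattern $J$ and range at most $\Delta$, it follows that $\tilde w$ has pattern $J$ and range at most $3\Delta\le D/(4B)$.

In case (i), it follows that $\operatorname{supp}(\tilde w)\supseteq\operatorname{supp}(\mathbf w)$. Every member of $\mathcal P$ containing $\operatorname{supp}(\tilde w)$ therefore contains $J$. By Lemma 11(b) and (c), $u_j=0$ for every $j\in J$ with $\tilde w_j=0$. Lemma 13(a), applied to the restricted problem, shows that almost surely there is no such $j$. So $\tilde w$ has pattern $J$ in this case too.

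*No variable is added.* Almost surely $r\ne0$, since $r=0$ would force $\tilde w=0$ and $y=0$. The vector $g=X_{J^c}^\top r/\|r\|_2$ is standard Gaussian and independent of $(X_J,\xi)$. Condition on $(X_J,\xi)$. By Lemma 12 and (8), we have $(u_J,g)\in\mathcal K$ with probability at least $1-\delta$.

Let $u=-\nabla L(\tilde w)/\mu$. Then $u=(u_J,tg)$ with $t=\|r\|_2/(n\mu)<1$. Since $\mathcal K$ is invariant under sign changes, $\Omega(w)\ge u^\top w+(1-t)\sum_{j\notin J}|g_jw_j|$ for all $w$. With the convexity of $L$ and $u^\top\tilde w=\Omega(\tilde w)$, this gives
$$L(w)+\mu\Omega(w)\ge L(\tilde w)+\mu\Omega(\tilde w)+\mu(1-t)\sum_{j\notin J}|g_jw_j|.$$
Every solution thus vanishes outside $J$, and so equals $\tilde w$. The total probability of failure is at most $4\delta=\epsilon$.

### D.2 Construction of $A$

Put
$$\Lambda=\frac{\log(4N)+s\log(1+1/\theta)}{1-\theta},\qquad m=\lceil\Lambda/\delta\rceil.$$
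Let $Z$ have independent coordinates in $\mathbb N=\{0,1,\dots\}$, with $\mathbb P(Z_j\ge k)=e^{-k}$.

*Pruning.* We proceed as when extracting a subgraph of large minimum degree from a dense graph. Start from $\mathcal S=\{x\in\mathbb N^p:\|x\|_\infty\le\log(4p)\}$, for which $\mathbb P(Z\in\mathcal S)\ge3/4$. A *cell* is a set $\{x\in\mathcal S:x_J=z\}$ with $J\in\mathcal P_s$ and $z\in\mathbb N^J$. As long as some nonempty cell has probability less than $e^{-\Lambda}$, remove it from $\mathcal S$.

Each pair $(J,z)$ is used at most once, and removes a probability of at most
$$\min\{e^{-\Lambda},e^{-\|z\|_1}\}\le e^{-(1-\theta)\Lambda}e^{-\theta\|z\|_1}.$$
Since $\sum_{k\ge0}e^{-\theta k}\le1+1/\theta$, the total loss is at most $Ne^{-(1-\theta)\Lambda}(1+1/\theta)^s=1/4$. The final set $\mathcal S$ is therefore nonempty.

For $x\in\mathcal S$ and $J\in\mathcal P_s$, we now have $\mathbb P(Z_J=x_J)\,\mathbb P((x_J,Z_{J^c})\in\mathcal S)\ge e^{-\Lambda}$. Hence
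$$\|x_J\|_1\le\Lambda,\qquad\mathbb P\big((x_J,Z_{J^c})\in\mathcal S\big)\ge e^{-\Lambda}.\tag{11}$$
We define
$$A=\operatorname{conv}\{2x+2\log(em)\mathbf 1:\ x\in\mathcal S\},\qquad R^2=s+2\Lambda+2s\log(em).$$
The second part of (8) follows from (11).

*Amplification.* To raise the probability in (11) to $1-\delta$, we use the argument with independent copies of Bollobás and Thomason (1987). Fix $x\in\mathcal S$ and $J\in\mathcal P_s$. Let $\mathcal D$ be the set of $z\in\mathbb N^{J^c}$ such that $z\le x'_{J^c}$ for some $x'\in\mathcal S$ with $x'_J=x_J$. This set is closed downwards.

Let $\zeta_j=\lfloor(g_j^2/2-\log m)_+\rfloor$, so that $\mathbb P(\zeta_j\ge k)\le e^{-k}/m$ for $k\ge1$. The coordinatewise maximum $\zeta^*$ of $m$ independent copies of $\zeta$ has independent coordinates, each stochastically dominated by $Z_j$. If $\zeta^*\in\mathcal D$, then all the copies lie in $\mathcal D$. Therefore
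$$\mathbb P(\zeta\in\mathcal D)^m\ge\mathbb P(\zeta^*\in\mathcal D)\ge\mathbb P(Z_{J^c}\in\mathcal D)\ge e^{-\Lambda},$$
and $\mathbb P(\zeta\in\mathcal D)\ge e^{-\delta}\ge1-\delta$. Since $g_j^2\le2\zeta_j+2\log(em)$, the first part of (8) holds at the points that generate $A$.

For a convex combination $a=\sum_i\lambda_ia^i$ of these points, the convexity of the square gives $F_J(a)\supseteq\sum_i\lambda_iF_J(a^i)$. The Gaussian measure is log-concave (Prékopa, 1973), so
$$\mathbb P(g\in F_J(a))\ge\prod_i\mathbb P(g\in F_J(a^i))^{\lambda_i}\ge1-\delta.$$
This proves (8).

### D.3 The constants

Below, $c_1,c_2,c_3$ depend only on $\theta$ and $\delta$. We have $m\le2\Lambda/\delta$, $s\log\Lambda\le s\log(s/\theta)+\theta\Lambda$ and $s\log s\le\log s!+s$. Hence
$$R^2\le2\,\frac{1+\theta}{1-\theta}\log(s!\,N)+c_1s\le\Big(2\,\frac{1+\theta}{1-\theta}+\theta\Big)\log(s!\,N)+c_2,$$
where the last step uses $s=o(\log s!)$. Choose $\theta$ so that the last factor in parentheses is at most $(2+\epsilon)(1-\theta)^4$. For $C$ large enough, (5) then implies the first two conditions in (9).

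Since $N\le2^p$ and $s\le p$, we also have $B^2\le1+2\log(4p)+2\log(em)\le c_3\log p$. So $2\rho\le C\sigma\sqrt{\log p/n}$ for $C$ large enough, which gives the third condition. This proves the theorem and (i), with $c=2/\theta$.

For (ii), take $A=\{2\log(p/\delta)\mathbf 1\}$. A union bound gives (8) with $R^2=s+2s\log(p/\delta)$, and Section D.1 applies again. ∎

## Appendix E. Proof of Theorem 9

In both parts, we choose $x$ to maximize $\Omega$ over a suitable set and apply Lemma 14, whose notation we use.

**Part (a).** Choose $\theta\in(0,1)$ with $(1+\theta)^5(2-\epsilon)\le2(1-\theta)$, and let $\Delta=\sqrt s/\theta$. The Euclidean unit vectors with pattern in $\mathcal P_s$ and range at most $\Delta$ form a compact set. It is nonempty, since the hypothesis forces $N\ge2$. Let $x$ maximize $\Omega$ on this set, and let $J=\operatorname{supp}(x)$.

Let $u\in\mathcal K$ and $I\in\mathcal P_s$ with $u_I\ne0$. Define $h\in\mathbb R^I$ by $|h_j|=\max\{|u_j|/\|u_I\|_2,\,1/\Delta\}$ and $h_ju_j\ge0$. Then $h$ has pattern $I$ and range at most $\Delta$, and $\|h\|_2\le1+\theta$. Hence
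$$\|u_I\|_2\le u^\top h\le\Omega(h)\le(1+\theta)\Omega(x).$$
Lemma 14 now gives
$$\beta(x)\le\mathbb P\big(V\le(1+\theta)^2\chi_n\big),\qquad V=\max_{I\in\mathcal P_s}\|g_{I\setminus J}\|_2.$$

To bound $V$ from below, we use an inequality of Barvinok and Samorodnitsky (2007). If the $\gamma_j$ are independent with $\mathbb P(\gamma_j>t)=1/(1+e^t)$, then every nonempty family $\mathcal F$ of subsets of a finite set satisfies
$$\mathbb E\max_{I\in\mathcal F}\sum_{j\in I}\gamma_j\ge\log|\mathcal F|.$$
(This follows by induction on the ground set, from Jensen's inequality and the identity $\mathbb E\max\{a,b+\gamma_j\}=\log(e^a+e^b)$.)

There is $c_0\ge0$, depending on $\theta$, such that $\mathbb P(g_j^2>2(1-\theta)t)\ge e^{-t-c_0}$ for all $t\ge0$. So $g_j^2/(2(1-\theta))+c_0$ stochastically dominates $\gamma_j$. There are at least $N/2^s$ distinct sets $I\setminus J$, each of size at most $s$. It follows that
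$$\mathbb EV^2\ge2(1-\theta)\log N-c_1s,$$
with $c_1$ depending only on $\theta$.

Both $V$ and $\chi_n$ are 1-Lipschitz functions of Gaussian vectors, so their variances are at most 1. Let $\lambda=\sqrt{2/\epsilon}$. By Chebyshev's inequality, with probability at least $1-\epsilon$,
$$V\ge(\mathbb EV^2)^{1/2}-1-\lambda\qquad\text{and}\qquad\chi_n\le\sqrt n+\lambda.$$
On this event, $V\le(1+\theta)^2\chi_n$ would imply $\mathbb EV^2\le(1+\theta)^5n+c_2$, with $c_2$ depending only on $\epsilon$. This contradicts the hypothesis on $n$ as soon as $C>c_1+c_2$. We also take $C\ge1/\theta$, to bound the range.

**Part (b).** Let $x$ maximize $\Omega$ among the vectors of $\{-1,0,1\}^p$ with $s$ nonzero entries, and let $J=\operatorname{supp}(x)$. For $j\notin J$, the vector $(1-1/s)x\pm e_j$ is the average over $i\in J$ of the vectors $x-x_ie_i\pm e_j$. Its norm is thus at most $\Omega(x)$. In the event of Lemma 14, we get
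$$(1-1/s)\,u^\top x+t|g_j|\le\Omega(x)\le(1+\theta)\,u^\top x.$$
Hence $\|g\|_\infty\le(1/s+\theta)\sqrt s\,\chi_n$. Letting $\theta\to0$ proves the bound.

The last assertion follows because $\|g\|_\infty^2/\log(p-s)\to2$ in probability, while $\chi_n^2$ has mean $n$ and variance $2n$. ∎

## Appendix F. Proof of Theorem 10

**Part (a).** A nonempty collinear convex set is determined by its endpoints.

Let $J\in\mathcal P_s$ be non-collinear, and let $a,b,c\in J$ span a triangle of smallest positive area. This triangle contains no other grid point. By Pick's formula its area is $1/2$, so $b-a$ and $c-a$ form a basis of $\mathbb Z^2$. The same formula shows that the convex hull of $J$ has area less than $s$.

For $z\in J$, the coordinates of $z-a$ in this basis are, up to sign, twice the areas of triangles contained in the hull. They are thus integers of magnitude less than $2s$. Hence $N\le1+p^2+p^3(4s)^{2s}$.

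**Part (b).** Since $n\ge s$, we may assume that $p$ is large, by increasing $C$. Put
$$l=\lfloor\sqrt p/3\rfloor,\qquad k=\lfloor l/s\rfloor,\qquad\rho=p^{-1/4},\qquad\pi=\frac s{4l^2},\qquad U=\{l+1,\dots,2l\}^2.$$

*A random convex set.* Draw $a$ uniformly from $\{1,\dots,2l\}^2$. Independently, draw $v$ uniformly from the vectors of $\{1,\dots,k\}^2$ with coprime coordinates. There are at least $k^2(1-\sum_{d\ge2}d^{-2})\ge k^2/3\ge1/\rho$ such vectors. The set $I=\{a+iv:0\le i<s\}$ is a convex subset of the grid.

For $j\in U$, we have $\mathbb P(j\in I\mid v)=\pi$. Two distinct points can both lie in $I$ for at most one value of $v$. So $\mathbb P(j,j'\in I)\le\pi\rho$ for distinct $j,j'\in U$.

*Comparison with scattered sets.* Let $E\subseteq U$ be any random set with $\mathbb P(j\in E)\le\rho$ for all $j$. We claim that
$$\mathbb E\,\Omega(\mathbf 1_E)\le\frac{3\rho}\pi\,\mathbb E\,\Omega(\mathbf 1_I).\tag{12}$$
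Fix numbers $c_j\ge0$ and $\tau>0$. Put $b_j=\min\{c_j,\tau\}$, $\Sigma=\sum_{j\in U}b_j$ and $W=\sum_{j\in I\cap U}b_j$. Then $\mathbb EW=\pi\Sigma$ and $\mathbb EW^2\le\pi\Sigma(\tau+\rho\Sigma)$. If $\Sigma>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min\{W,\tau\}\ge\mathbb E\frac{\tau W}{\tau+W}\ge\frac{\tau(\mathbb EW)^2}{\mathbb E[W(\tau+W)]}\ge\frac{\tau\pi\Sigma}{2\tau+\rho\Sigma}\ge\frac\pi{3\rho}\min\{\rho\Sigma,\tau\}.$$
Therefore, in all cases,
$$\mathbb E\min\Big\{\sum_{j\in E}c_j,\tau\Big\}\le\min\{\rho\Sigma,\tau\}\le\frac{3\rho}\pi\,\mathbb E\min\Big\{\sum_{j\in I}c_j,\tau\Big\}.$$
For $1<q<\infty$, the function $z^{1/q}$ is a constant multiple of $\int_0^\infty\min\{z,\tau\}\tau^{1/q-2}d\tau$. Taking $c_j=|d_j|^q$ and integrating proves (12) for a term $\|d\circ w\|_q$. The cases $q=1$ and $q=\infty$ follow by continuity. Summing over the terms of $\Omega$ proves (12).

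*Conclusion.* Let $J$ maximize $\Omega(\mathbf 1_I)$ among the possible values of $I$. Apply Lemma 14 with $x=\mathbf 1_J$ and $\theta=1$. Define $\lambda$ by $\mathbb P(|g_j|\ge\lambda)=\rho$, so that $\lambda^2\sim\frac12\log p$. Let $E=\{j\in U\setminus J:|g_j|\ge\lambda\}$.

Since $\Omega$ is invariant under sign changes, $\|u_E\|_1\le\Omega(\mathbf 1_E)$ for $u\in\mathcal K$. The event of the lemma therefore implies
$$\lambda|E|\le2\sqrt s\,\chi_n\,\frac{\Omega(\mathbf 1_E)}{\Omega(\mathbf 1_J)}.$$
By (12) and independence, the right-hand side has expectation at most $24\rho l^2\sqrt{n/s}$. By Chebyshev's inequality, $|E|\ge\rho l^2/2$ outside an event of probability $O(p^{-3/4})$. Markov's inequality then gives
$$\beta(\mathbf 1_J)\le\frac{48}\lambda\sqrt{\frac ns}+O(p^{-3/4}),$$
which proves the result since $n\ge s$. ∎

## Appendix G. Technical Lemmas

In the first two lemmas, $\Omega$ is defined by (2), with a $D$-barrier for $\mathcal P$.

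**Lemma 11.**

(a) The function $\Omega$ is a norm. It depends only on the $|w_j|$ and is nondecreasing in each of them. For $w\in\mathbb R^J$, we have $\Omega(w)\le\Gamma(\mathbf 1_J)^{1/2}\|w\|_2$.

(b) We have $\mathcal K=\{u:\sum_ju_j^2\eta_j\le\Gamma(\eta)\text{ for all }\eta\ge0\}$. A subgradient of $\Omega_J$, extended by zeros, is a subgradient of $\Omega$.

(c) If $\hat\eta$ attains the minimum in (2) and $u\in\partial\Omega(w)$, then
$$\operatorname{supp}(\hat\eta)\in\mathcal P,\qquad w=u\circ\hat\eta,\qquad\sum_ju_j^2\hat\eta_j=\Gamma(\hat\eta).$$
In particular, $\operatorname{supp}(\hat\eta)$ contains $\operatorname{supp}(w)$, and $u$ vanishes on their difference.

*Proof.* The function minimized in (2) is jointly convex, positively homogeneous and lower semicontinuous. Since $\Gamma(\eta)\ge\|\eta\|_1$, the minimum is attained and $\Omega(w)\ge\|w\|_1$. Optimizing over the multiples of $\mathbf 1_J$ gives the upper bound in (a). The rest of (a) is immediate.

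If $u$ satisfies the inequalities in (b), then for every $w$ and $\eta$,
$$u^\top w\le\frac12\sum_j\Big(\frac{w_j^2}{\eta_j}+u_j^2\eta_j\Big)\le\frac12\Big(\sum_j\frac{w_j^2}{\eta_j}+\Gamma(\eta)\Big).\tag{13}$$
So $u\in\mathcal K$. Conversely, if $u\in\mathcal K$, then $\sum_ju_j^2\eta_j\le\Omega(u\circ\eta)\le\frac12\sum_ju_j^2\eta_j+\frac12\Gamma(\eta)$. The second assertion in (b) follows from $\Omega(w\circ\mathbf 1_J)\le\Omega(w)$.

In (c), both inequalities in (13) are equalities at $\hat\eta$, which gives the two identities. The first term in (2) is nonincreasing in $\eta$, and the maximum over $A$ is Lipschitz. If $\operatorname{supp}(\hat\eta)$ were not in $\mathcal P$, (B1) would therefore give a direction of strict decrease. ∎

The next lemma describes the nonsmoothness of $\Omega$ at allowed patterns.

**Lemma 12.** Let $w\ne0$ have pattern $J\in\mathcal P$. Assume that $\operatorname{rg}(w)\le D/(4B)$, or that the barrier is uniform. For every $u_J\in\partial\Omega_J(w)$, there is $a\in A$ with the following property. If $a'\in A$, $a'_J=a_J$ and $v^2\le a'_{J^c}$, then $(u_J,v)\in\partial\Omega(w)$.

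*Proof.* Let $\Phi(\eta)=\sum_jw_j^2/\eta_j+\Gamma(\eta)$. We first find a minimizer $\hat\eta$ of $\Phi$, with support $J$, such that
$$\Psi(\eta)\ge\Psi(\eta\circ\mathbf 1_J)\quad\text{for all }\eta\ge0\text{ near }\hat\eta.\tag{14}$$
If the barrier is uniform, take any minimizer and set its entries outside $J$ to zero.

Otherwise, let $\hat\eta$ minimize $\Phi$ over the box of vectors $\eta\in\mathbb R^J$ with $|w_j|/(2B)\le\eta_j\le2|w_j|$. The points of this box have range at most $D$. For such a point and $h\ge0$, (B2) and subadditivity give
$$\|h\|_1\le\Gamma(\eta+h)-\Gamma(\eta)\le B^2\|h\|_1.$$
If $\hat\eta_j=2|w_j|$, halving this entry would change $\Phi$ by at most $|w_j|/2-|w_j|<0$. If $\hat\eta_j=|w_j|/(2B)$, doubling it would change $\Phi$ by at most $-B|w_j|+B|w_j|/2<0$. So $\hat\eta$ is interior to the box in $\mathbb R^J$, and (B2) gives (14). Near $\hat\eta$, we then have $\Phi(\eta)\ge\Phi(\eta\circ\mathbf 1_J)\ge\Phi(\hat\eta)$. By convexity, $\hat\eta$ is a global minimizer.

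By Lemma 11(b) and (c), $u_J^2$ is a subgradient at $\hat\eta$ of the restriction of $\Gamma$ to $\mathbb R^J_+$. Since $\hat\eta$ is interior to this orthant, the sum rule gives $u_J^2=a_J+b$. Here $a\in A$, and $b$ is a subgradient of the restriction of $\Psi$. By homogeneity, $\Psi(\eta)\ge b^\top\eta$ on $\mathbb R^J_+$.

For $a'$ and $v$ as in the statement, and $\eta\ge0$ near $\hat\eta$, (14) gives
$$\Gamma(\eta)\ge a'^\top\eta+b^\top\eta_J\ge\sum_{j\in J}u_j^2\eta_j+\sum_{j\notin J}v_j^2\eta_j.$$
The two outer expressions agree at $\hat\eta$, so by convexity the inequality between them holds for all $\eta\ge0$. By Lemma 11(b), $(u_J,v)\in\mathcal K$. Its inner product with $w$ is $\Omega(w)$. ∎

The last two lemmas hold for an arbitrary norm. The first shows that a coefficient and its partial derivative do not vanish together by accident.

**Lemma 13.**

(a) Suppose that $X$ has a density conditionally on $y$. Almost surely, no solution $\hat w\ne0$ of (1) has an index $j$ with $\hat w_j=\nabla_jL(\hat w)=0$.

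(b) Consider the square loss and a fixed design. For almost every $y$, there is no solution $\hat w$, with pattern $I$, and no column $X_j$ outside the span of $X_I$, such that $\nabla_jL(\hat w)=0$.

*Proof.* (a) Fix $y$ and $j$, and write $L(w)=f(Xw)$. Problem (1) with the added constraint $w_j=0$ does not involve $X_j$.

Along a segment of its solutions, the objective is constant, so both of its convex terms are affine. A differentiable convex function that is affine on a segment has a constant gradient there. Hence $\nabla f(Xw)$ takes a single value $z$ on the solutions of the constrained problem, and $z$ does not depend on $X_j$.

A solution of (1) with $\hat w_j=0$ also solves the constrained problem, so $\nabla L(\hat w)=X^\top z$. If $z=0$, then $0\in\partial\Omega(\hat w)$ and $\hat w=0$. Otherwise, $X_j^\top z\ne0$ for almost every $X_j$. We conclude by Fubini's theorem.

(b) Fix $I$ and $j$. A solution with pattern $I$ solves the problem restricted to $\mathbb R^I$. The fitted value $X\hat w$ of that problem is unique, and depends only on the projection of $y$ onto the span of $X_I$. Given this projection, $X_j^\top(y-X\hat w)$ is a nonconstant affine function of the orthogonal component of $y$. We again apply Fubini's theorem. ∎

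**Lemma 14.** In the setting of Section 5, let $x\ne0$ have pattern $J$ with $|J|\le n$, and let $\theta>0$. Let $g$ be standard Gaussian in $\mathbb R^{J^c}$, and let $\chi_n$ be the norm of an independent standard Gaussian vector in $\mathbb R^n$. Then $\beta(x)$ is at most the probability that there exist $u\in\mathcal K$ and $t>0$ with
$$u_{J^c}=tg,\qquad\Omega(x)\le(1+\theta)\,u^\top x,\qquad u^\top x\le t\|x\|_2\,\chi_n.$$

*Proof.* Let $\mathbf w=Mx$. Almost surely, the problem restricted to $\mathbb R^J$ has a unique solution $\tilde w$, with a nonzero residual $r$. Put
$$u=\frac{X^\top r}{n\mu},\qquad t=\frac{\|r\|_2}{n\mu},\qquad g=\frac{X_{J^c}^\top r}{\|r\|_2},\qquad\chi_n=\frac{\|Xx\|_2}{\|x\|_2}.$$
The vector $g$ is standard Gaussian and independent of $(X_J,\xi)$, so $(g,\chi_n)$ has the stated law. The first relation holds by definition, and the third by the Cauchy–Schwarz inequality.

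We have $\tilde w-Mx=(X_J^\top X_J)^{-1}(\sigma X_J^\top\xi-n\mu u_J)$, and $u_J\in\partial\Omega_J(\tilde w)$ is bounded. So $\tilde w/M\to x$ almost surely as $M\to\infty$.

If some solution of (1) has pattern $J$, it equals $\tilde w$, and $u\in\partial\Omega(\tilde w)$. Then $u\in\mathcal K$ and $u^\top x\ge\Omega(x)-2\Omega(x-\tilde w/M)$. This gives the second relation, outside an event whose probability tends to zero as $M\to\infty$. ∎
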